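# The Exact Alphabet Size for Compactness of Unions of Regular Patterns with Bounded Constant Blocks

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Let $\mathcal{RP}^k$ be the class of sets of at most $k$ regular patterns over an alphabet of size $\sigma$. By a theorem of Sato et al., whose proof was corrected by Taketa et al., this class has compactness with respect to language containment exactly when $\sigma\ge 2k-1$ ($k\ge3$). We show that so many symbols are needed only for exponentially long patterns. If the constant blocks of the patterns have length at most $\ell$, where $k,\ell\ge2$, then compactness holds if and only if
$$\sigma\ \ge\ k+\max\{2,\ \min\{k-1,\lfloor\log_2\ell\rfloor\}\}.$$
The same alphabet size suffices against unrestricted unions when the contained pattern has blocks shorter than $\ell$. Sufficiency follows from a structure theorem for counterexamples, which also implies both compactness theorems of Taketa et al. We further obtain exponentially smaller characteristic sets, with a nearly matching lower bound. Finally, for every fixed $\ell$, containment is decidable in polynomial time at the threshold and is coNP-hard with one symbol fewer.

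**key words:** *regular pattern language, compactness, characteristic set, containment problem, computational learning theory*

## 1. Introduction

A regular pattern is a string of constants and pairwise distinct variables, such as $xabycz$ with constants $a,b,c$ [1], [2]. Its language $L(p)$ consists of the results of substituting non-empty constant strings for the variables. We write $p\preceq q$ if $p$ arises from $q$ by substituting non-empty patterns. For finite sets of patterns, $L(P)$ is the union of the languages of the members of $P$, and $P\sqsubseteq Q$ means that each $p\in P$ satisfies $p\preceq q$ for some $q\in Q$. The relation $P\sqsubseteq Q$ is easy to test and implies $L(P)\subseteq L(Q)$. Efficient learning of unions from positive data relies on the converse [3].

Let $\sigma$ be the alphabet size, and let $Q$ have at most $k$ members. Arimura and Shinohara [4] proved the converse for $\sigma\ge2k+1$. Let $S_n(P)$ be the part of $L(P)$ obtained by substituting strings of length at most $n$. Sato, Mukouchi and Zheng [5] stated that the conditions
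$$\text{(i) } S_2(P)\subseteq L(Q),\qquad \text{(ii) } P\sqsubseteq Q,\qquad \text{(iii) } L(P)\subseteq L(Q)$$
are equivalent if $k\ge3$ and $\sigma\ge2k-1$. Taketa et al. [6] found an error in the proof and repaired it. They also proved the equivalence for $\sigma\ge k+2$ when no two variables are adjacent. Neither bound can be lowered as a function of $k$ alone.

We determine what happens between these two bounds. Let $\lambda(P)$, the *block length* of $P$, be the greatest length of a constant factor of a member of $P$. Put
$$\tau(k,\ell)=\begin{cases}k+1&\text{if }\ell=1,\\ k+\max\{2,\min\{k-1,\lfloor\log_2\ell\rfloor\}\}&\text{if }\ell\ge2.\end{cases}$$
Our main result is that (i), (ii) and (iii) are equivalent whenever $\sigma\ge\tau(k,\ell)$ and *either* $\lambda(P)<\ell$ *or* $\lambda(Q)\le\ell$ (Theorem 2). The bound is optimal for every $k\ge2$ and every $\ell$ (Theorem 3). Adjacent variables are allowed throughout.

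Thus $k+O(\log k)$ symbols suffice for patterns of length polynomial in $k$. For example, if $k=100$ and the members of $P$ have length at most $1000$, then $109$ symbols suffice instead of $199$, whatever $Q$ is. Table 1 compares the bounds.

**Table 1** Alphabet size for compactness with block length at most $\ell$ ($k\ge4$).

| | $\ell=1$ | $2\le\ell<8$ | $8\le\ell<2^{k-1}$ | $\ell\ge2^{k-1}$ |
|---|---|---|---|---|
| Sufficient, by [5], [6] | $2k-1$ | $2k-1$ | $2k-1$ | $2k-1$ |
| Necessary and sufficient, by Theorem 3 | $k+1$ | $k+2$ | $k+\lfloor\log_2\ell\rfloor$ | $2k-1$ |

We also improve the characteristic set in (i). For a pattern with $n$ variables, $S_2(p)$ has at least $\sigma^{2n}$ elements. When $\sigma=2k-1$ and $\lambda(p)\le2^{o(k)}$, Theorem 4 lowers the base of this exponential from $(2k-1)^2$ to $2+o(1)$, and shows that the constant $2$ is optimal. Theorem 5 shows that, unless $\mathrm P=\mathrm{NP}$, the value $\tau(k,\ell)$ is also the threshold for deciding containment in polynomial time.

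Mukouchi [7] treated the case $k=1$, and Uemura and Sato [8] studied compactness for erasing patterns. Containment is known to be coNP-hard in richer pattern formalisms, such as fragments of XPath [9]. The point of Theorem 5 is the exact alphabet size at which hardness begins. Our extremal examples adapt those of [5] and [6], and the count in Sect. 3.2 follows the plan of [6, Lemma 11]. The doubling argument of Sect. 3.1 is akin to Hancart's logarithmic bound on the delay in string matching [10]. The only result we use without proof is the strong NP-completeness of 3-Partition [11].

Sect. 2 fixes notation and reduces matching to a local condition. Sect. 3 analyses substitutions of length one and two. Sect. 4 proves the compactness theorem. Sects. 5 and 6 treat the size of characteristic sets and the complexity of containment.

## 2. Preliminaries

### 2.1 Basic Definitions and Notations

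Let $\Sigma$ be a finite alphabet with $\sigma=\sharp\Sigma\ge2$, where $\sharp$ denotes cardinality. The names of the variables of a regular pattern are irrelevant, so we write each variable as $\star$. The set $\mathcal{RP}$ of regular patterns is then $(\Sigma\cup\{\star\})^*$. We have $p\preceq q$ if and only if $p$ results from $q$ by replacing each $\star$, independently, with a non-empty string over $\Sigma\cup\{\star\}$. The language of $q$ is $L(q)=\{w\in\Sigma^*\mid w\preceq q\}$.

Let $\mathcal{RP}^+$ be the class of non-empty finite subsets of $\mathcal{RP}$, and put
$$\mathcal{RP}^k=\{Q\in\mathcal{RP}^+\mid\sharp Q\le k\},\qquad \mathcal{RP}^k_\ell=\{Q\in\mathcal{RP}^k\mid\lambda(Q)\le\ell\}.$$
Let $\mathcal{RPL}^k=\{L(Q)\mid Q\in\mathcal{RP}^k\}$. We abbreviate $\lambda(\{p\})$ and $S_n(\{p\})$ to $\lambda(p)$ and $S_n(p)$. The $i$-th symbol of a string $z$ is $z[i]$. The factor $z[i]\cdots z[j]$ is written $z[i..j]$, and is the empty string $\varepsilon$ if $i>j$.

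**Definition 1** ([5], [6]): A class $\mathcal C\subseteq\mathcal{RP}^+$ has *compactness with respect to language containment* if, for all $p\in\mathcal{RP}$ and $Q\in\mathcal C$ with $L(p)\subseteq L(Q)$, some $q\in Q$ satisfies $L(p)\subseteq L(q)$. A non-empty finite set $S\subseteq L$ is a *characteristic set* of $L$ within $\mathcal{RPL}^k$ if every member of $\mathcal{RPL}^k$ that contains $S$ contains $L$.

**Definition 2:** A pattern $p$ *avoids* $Q$ if $p\not\preceq q$ for all $q\in Q$.

In particular, a constant string avoids $Q$ exactly when it lies outside $L(Q)$.

### 2.2 Substituting for One Variable

Until the end of Sect. 3, fix a pattern $p=p_1\star p_2$ with one distinguished variable. Take two new symbols $\vdash$ and $\dashv$ as end markers, and put $U={\vdash}p_1$ and $V=p_2{\dashv}$.

For a pattern $q$, write
$${\vdash}q{\dashv}=z_0\star^{g_1}z_1\cdots\star^{g_r}z_r,$$
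where $r\ge0$, each $g_i\ge1$, and each $z_i$ is non-empty and contains no $\star$. We call the $z_i$ the *segments* of $q$. A *placement* of $z_i,\dots,z_j$ in a string is a choice of occurrences of these segments, from left to right, with at least $g_h$ symbols between $z_{h-1}$ and $z_h$ for $i<h\le j$. Because of the markers, $p'\preceq q$ holds if and only if $z_0,\dots,z_r$ can be placed in ${\vdash}p'{\dashv}$.

A segment $z$ *catches* $w\in\Sigma^+$ if some occurrence of $z$ in $UwV$ shares a position with the displayed $w$.

**Lemma 1:** If $p\not\preceq q$, then $q$ is of at least one of the following types.

- *Gap type:* $q$ has adjacent variables, and $p_1ap_2\not\preceq q$ for all $a\in\Sigma$.
- *Segment type:* some segment $z_q$ of $q$ catches every $w\in\Sigma^+$ with $p_1wp_2\preceq q$.

**Proof.** Let $i$ be the least index such that $z_0,\dots,z_i$ cannot be placed in $U$. Let $j$ be the greatest index such that $z_j,\dots,z_r$ cannot be placed in $V$. Both exist, since $U$ lacks $\dashv$ and $V$ lacks $\vdash$.

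Suppose that $i\le j$, and consider a placement of all segments in $UwV$. The occurrence of $z_i$ is not inside $U$, by the choice of $i$. It is not inside $V$, since then $z_j,\dots,z_r$ would be placed in $V$. Hence it meets $w$, and we may take $z_q=z_i$.

Suppose that $i>j$. Place $z_0,\dots,z_{i-1}$ in $U$ with $z_{i-1}$ as early as possible. Place $z_i,\dots,z_r$ in $V$ with $z_i$ as late as possible. Let $g\ge1$ be the number of symbols between these two occurrences in $U\star V$. Since $p\not\preceq q$, we have $g<g_i$. Thus $g_i\ge2$, and $q$ has adjacent variables. In a placement of all segments in $UaV$, the segment $z_{i-1}$ could not occur earlier and $z_i$ could not occur later. At most $g<g_i$ symbols would separate them. Hence there is no such placement, and $q$ is of gap type. □

## 3. Substitutions of Length One and Two

In this section we assume that $p=p_1\star p_2$ avoids $Q\in\mathcal{RP}^k$. A string $w\in\Sigma^+$ is *safe* if $p_1wp_2$ also avoids $Q$, and *unsafe* otherwise. We fix a segment $z_q$ as in Lemma 1 for each $q\in Q$ of segment type.

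### 3.1 Strings of Length One

Let $a,b\in\Sigma$ be distinct. A string $w\in\Sigma^*$ is a *link* of the ordered pair $(a,b)$ if $aw$ is a suffix of $U$ and $wb$ is a prefix of $V$. The next lemma is a local form of observations in [5, Lemmas 10 and 13].

**Lemma 2:** A segment $z$ catches at most two symbols. If it catches two, they can be named $a,b$ so that $z$ has a factor $awb$, where $w$ is a link of $(a,b)$.

**Proof.** Let $n=|z|$. Each caught symbol equals $z[t]$ for some $t$ such that $z[1..t-1]$ is a suffix of $U$ and $z[t+1..n]$ is a prefix of $V$.

Let $t_1<t_2$ be two such positions with $z[t_1]\ne z[t_2]$, and put $w=z[t_1+1..t_2-1]$. Then $z[t_1]w$ is a suffix of $U$ and $wz[t_2]$ is a prefix of $V$. The string $w$ contains no marker, because it occurs in both $U$ and $V$. So $w$ is the required link.

Let $t_1<t_2<t_3$ be three such positions. Since $z[1..t_2-1]$ is a suffix of $z[1..t_3-1]$, we have $z[t_1]=z[t_1+t_3-t_2]$. Since $z[t_2+1..n]$ is a prefix of $z[t_1+1..n]$, we have $z[t_3]=z[t_1+t_3-t_2]$. Thus the three symbols are not distinct. □

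One segment may catch two symbols. We now show that many segments can catch different pairs only if their lengths grow exponentially.

**Lemma 3:** Take $m$ distinct ordered pairs that have links, and let $w_1,\dots,w_m$ be their shortest links, in order of length. Then $|w_i|\ge2^i-2$ for all $i$.

**Proof.** The length of a link determines its pair, so the lengths are strictly increasing. It suffices to prove $|w_{i+1}|\ge2|w_i|+2$.

Put $w=w_i$ and $w'=w_{i+1}$, and let $(a,b)$ be the pair linked by $w$. Since $w'$ is a longer suffix of $U$ and a longer prefix of $V$, it ends with $aw$ and begins with $wb$. With $h=|w'|-|w|\ge1$, this gives $w'[h]=a$ and $w'[|w|+1]=b$. As $a\ne b$, we have $h\ne|w|+1$.

Suppose that $h\le|w|$, and put $y=w'[h+1..|w|]$. Then $ay$ is a suffix of $w'[1..|w|]=w$, and $yb$ is a prefix of $w'[h+1..|w'|]=w$. Hence $y$ is a link of $(a,b)$ shorter than $w$, a contradiction. Therefore $h\ge|w|+2$. □

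**Proposition 1:** Let $Q'=\{q\in Q\mid p_1ap_2\preceq q\text{ for some }a\in\Sigma\}$. Suppose that at least $\sharp Q'+m$ symbols are unsafe, where $m\ge1$. Then $\lambda(p_2)\ge2^m-1$, and $Q'$ has distinct members $q_1,\dots,q_m$ with $\lambda(q_i)\ge2^i$.

**Proof.** By Lemma 1, all members of $Q'$ are of segment type, and their segments $z_q$ together catch all unsafe symbols. Go through these segments in any order. By Lemma 2, each catches at most two symbols not caught before. So at least $m$ of them catch two new symbols.

We obtain $m$ disjoint pairs with links, belonging to $m$ distinct patterns. Order them by the lengths of their shortest links. By Lemmas 2 and 3, the $i$-th pattern has a constant factor $awb$ with $|w|\ge2^i-2$. For $i=m$, the string $wb$ is a constant prefix of $p_2$ of length at least $2^m-1$. □

### 3.2 Strings of Length Two

We need a version of [6, Lemma 11]. Considering only strings of two *distinct* symbols permits a short proof.

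Let $z$ be a segment of length $n$. An integer $t\in\{0,\dots,n\}$ is an *offset* of $z$ if

- $z[1..t-1]$ is a suffix of $U$,
- $z[t+2..n]$ is a prefix of $V$, and
- $z[t]\ne z[t+1]$ in case $0<t<n$.

Offsets with $0<t<n$ are called *inner*. If $z$ catches $ab$ with $a\ne b$, then it has an offset $t$ such that $z[t]=a$ if $t>0$, and $z[t+1]=b$ if $t<n$.

**Lemma 4:** Let $t_1<t_2<t_3$ be offsets of $z$.

(a) If $t_1>0$, then $z[t_1]=z[t_3]$.

(b) If $t_3<n$, then $z[t_1+1]=z[t_3+1]$.

(c) If $t_1=0$ and $t_3=n$, then $z[t_2]z[t_2+1]$ equals $z[1]z[n]$ or $z[n]z[1]$.

**Proof.** For offsets $t<t'$, comparing the two suffixes of $U$ and the two prefixes of $V$ gives
$$z[i]=z[i+(t'-t)]\qquad(1\le i\le t-1),\tag{1}$$
$$z[i]=z[i-(t'-t)]\qquad(t'+2\le i\le n).\tag{2}$$
Put $e=t_2-t_1$ and $f=t_3-t_2$. We apply (1) to $(t_2,t_3)$ and (2) to $(t_1,t_2)$.

(a) By (1), $z[t_1]=z[t_1+f]$. Since $t_1$ is inner, $f\ge2$. So (2) applies to $i=t_3$ and gives $z[t_3]=z[t_3-e]=z[t_1+f]$.

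(b) By (2), $z[t_3+1]=z[t_3+1-e]$. Since $t_3$ is inner, $e\ge2$. So (1) applies to $i=t_1+1$ and gives $z[t_1+1]=z[t_1+1+f]=z[t_3+1-e]$.

(c) Write $t=t_2$. By (1) and (2), $z[1..t-1]=z[n-t+1..n-1]$ and $z[t+2..n]=z[2..n-t]$. Hence
$$z[2..n-1]=z[t+2..n]\,z[1..t-1].$$
Counting the occurrences of each symbol shows that the multisets $\{z[1],z[n]\}$ and $\{z[t],z[t+1]\}$ are equal. □

**Proposition 2:** Let $d=\sigma-k\ge2$, and suppose that every $q\in Q$ is of segment type. Then at least $d(d-1)$ strings of length two are safe.

**Proof.** Call $q$ *left* if $|z_q|$ is an offset of $z_q$, and *right* if $0$ is an offset of $z_q$. Let $A$ be the set of last symbols of the $z_q$ with $q$ left. Let $B$ be the set of first symbols of the $z_q$ with $q$ right. For $b\in B$, let $n_b\ge1$ count the right patterns $q$ with $z_q[1]=b$, and put $\delta=\sum_{b\in B}(n_b-1)$.

Let $\alpha$ members of $Q$ be not left, and let $\beta$ be not right. Then $A'=\Sigma\setminus A$ and $B'=\Sigma\setminus B$ satisfy
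$$\sharp A'\ge d+\alpha,\qquad\sharp B'\ge d+\beta+\delta.$$

Let $ab\in A'B'$ be unsafe with $a\ne b$. Some $z=z_q$ catches it. The corresponding offset $t$ is inner, since $a\notin A$ and $b\notin B$. Thus $ab=z[t]z[t+1]$. We bound the number of such strings contributed by each $q$.

- *$q$ is neither left nor right.* By Lemma 4(a) and (b), each offset after the second yields the same string as the first. So $q$ contributes at most two strings.
- *$q$ is only left.* By Lemma 4(a), each inner offset $t$ except the greatest has $z[t]=z[|z|]\in A$. So $q$ contributes at most one string.
- *$q$ is only right.* By Lemma 4(b), each inner offset $t$ except the least has $z[t+1]=z[1]\in B$. So $q$ contributes at most one string.
- *$q$ is both left and right.* By Lemma 4(c), and since $z[|z|]\in A$, it can contribute only $z[1]z[|z|]$.

The first three cases contribute at most $\alpha+\beta$ strings in total.

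We count the strings of the last case together with the strings $aa\in A'B'$, according to their first symbol $a\in A'$. If $a\notin B$, the only candidate is $aa$. If $a\in B$, then $aa\notin A'B'$, and there are at most $n_a$ candidates. This gives at most $\sharp A'+\delta$ strings.

All remaining strings of $A'B'$ are safe. Their number is at least
$$\begin{aligned}\sharp A'(\sharp B'-1)-\alpha-\beta-\delta&\ge(d+\alpha)(d-1+\beta+\delta)-\alpha-\beta-\delta\\&=d(d-1)+\alpha(d-2)+(\beta+\delta)(d+\alpha-1),\end{aligned}$$
which is at least $d(d-1)$. □

## 4. Compactness for Sets of Regular Patterns with Bounded Blocks

We first describe what every counterexample must contain.

**Theorem 1:** Let $Q\in\mathcal{RP}^k$ and $d=\sigma-k\ge1$. Suppose that $p$ avoids $Q$ and $S_2(p)\subseteq L(Q)$. Then $\lambda(p)\ge1$ and $\lambda(Q)\ge2$. If $d\ge2$, then moreover:

(a) $\lambda(p)\ge2^{d+1}-1$;

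(b) $Q$ has $d+2$ distinct members $q_0,q_1,\dots,q_{d+1}$ such that $q_0$ has adjacent variables and $\lambda(q_i)\ge2^i$ for $1\le i\le d+1$.

**Proof.** Starting from $p$, repeatedly replace the leftmost variable with a safe string of length at most two, as long as this is possible. Every pattern so obtained avoids $Q$. The process cannot reach a constant string, since that string would lie in $S_2(p)\setminus L(Q)$. So it stops at a pattern $p_1\star p_2$ for which all strings of length one or two are unsafe. Here $p_2$ is a suffix of the original $p$, and hence $\lambda(p_2)\le\lambda(p)$.

All $\sigma\ge k+1$ symbols are unsafe, so Proposition 1 with $m=1$ proves the first assertion.

Let $d\ge2$. By Proposition 2, some $q_0\in Q$ is not of segment type. By Lemma 1, $q_0$ has adjacent variables and does not belong to the set $Q'$ of Proposition 1. Hence
$$\sigma=(k-1)+(d+1)\ge\sharp Q'+(d+1).$$
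Proposition 1 with $m=d+1$ now gives (a) and (b). □

**Theorem 2:** Let $k,\ell\ge1$ and $\sigma\ge\tau(k,\ell)$. Let $P\in\mathcal{RP}^+$ and $Q\in\mathcal{RP}^k$ satisfy $\lambda(P)<\ell$ or $\lambda(Q)\le\ell$. Then the following are equivalent:
$$\text{(i) } S_2(P)\subseteq L(Q),\qquad \text{(ii) } P\sqsubseteq Q,\qquad \text{(iii) } L(P)\subseteq L(Q).$$

**Proof.** The implications (ii)⇒(iii)⇒(i) follow from the definitions. Suppose that (i) holds and some $p\in P$ avoids $Q$. If $\ell=1$, this contradicts the first assertion of Theorem 1.

If $\ell\ge2$, then $d=\sigma-k\ge2$. Theorem 1 gives $d+2\le k$ and
$$2^{d+1}\le\min\{\lambda(P)+1,\lambda(Q)\}\le\ell.$$
Thus $d<\min\{k-1,\lfloor\log_2\ell\rfloor\}$, contrary to $\sigma\ge\tau(k,\ell)$. □

The earlier theorems are special cases. For all $\ell$ we have $\tau(1,\ell)\le3$, $\tau(2,\ell)\le4$, and $\tau(k,\ell)\le2k-1$ when $k\ge3$. This yields the result of [7] and Theorems 4 and 6 of [6]. If $Q$ has no adjacent variables, the pattern $q_0$ of Theorem 1 cannot exist. This yields Theorem 7 of [6].

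**Corollary 1:** If $\sigma\ge\tau(k,\lambda(P)+1)$, then $S_2(P)$ is a characteristic set of $L(P)$ within the whole class $\mathcal{RPL}^k$.

The next corollary shows that the bound is nearly exact for each individual pattern.

**Corollary 2:** Let $p$ contain a variable. Let $\kappa(p)$ be the least size of a set $Q$ such that $p$ avoids $Q$ and $L(p)\subseteq L(Q)$. Then
$$\sigma+1-\max\{2,\lfloor\log_2(\lambda(p)+1)\rfloor\}\ \le\ \kappa(p)\ \le\ \sigma+1.$$

**Proof.** Theorem 2 gives $\sigma<\tau(\kappa(p),\lambda(p)+1)$, and hence the lower bound. For the upper bound, write $p=p_1\star p_2$ and take $Q=\{p_1ap_2\mid a\in\Sigma\}\cup\{p_1{\star}{\star}p_2\}$. □

To prove optimality we use the strings of [5, Example 1], indexed in the opposite order. For $m\ge1$, let $\Delta_m=\{a_1,b_1,\dots,a_m,b_m\}$ consist of $2m$ distinct symbols. Define
$$w_1=\varepsilon,\qquad w_{i+1}=w_ib_ia_iw_i,\qquad f_i=a_iw_ib_i\qquad(1\le i\le m),$$
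and put $u_m=a_mw_m$ and $v_m=w_mb_m$. Then $|f_i|=2^i$ and $|u_m|=|v_m|=2^m-1$.

**Lemma 5:** For $1\le i\le m$, the string $f_i$ is a factor of both $u_ma_iv_m$ and $u_mb_iv_m$, but of neither $u_m$ nor $v_m$.

**Proof.** By the recursion, $a_iw_i$ is a suffix of $u_m$ and $w_ib_i$ is a prefix of $v_m$. This gives the first assertion.

The string $v_mu_m=w_{m+1}$ consists of copies of $w_{i+1}$ separated by symbols of index greater than $i$. An occurrence of $f_i$ would lie inside one such copy. But in $w_{i+1}$ the only $b_i$ precedes the only $a_i$. □

**Theorem 3:** Let $k\ge2$ and $\ell\ge1$. The class $\mathcal{RP}^k_\ell$ has compactness with respect to language containment if and only if $\sigma\ge\tau(k,\ell)$. If $\sigma<\tau(k,\ell)$, there is a counterexample with both $\lambda(p)<\ell$ and $\lambda(Q)\le\ell$.

**Proof.** Sufficiency follows from Theorem 2. If $\sigma<\tau(k,\ell)$, one of three cases applies.

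- *$\sigma\le k$.* Take $p={\star}{\star}$ and $Q=\{c\star\mid c\in\Sigma\}$.

- *$\sigma=k+1$ and $\ell\ge2$.* Extending [6, Example 3], take distinct $a,b\in\Sigma$ and put
$$p={\star}a{\star}b{\star},\qquad Q=\{{\star}ab{\star}\}\cup\{{\star}c{\star}\mid c\in\Sigma\setminus\{a,b\}\}.$$
For $y\in\{a,b\}^+$, the string $ayb$ contains $ab$. Hence $L(p)\subseteq L(Q)$. The strings $aaabb$ and $cacbc$, where $c\notin\{a,b\}$, show that no single member of $Q$ suffices.

- *$\sigma=k+m-1$ with $3\le m\le\min\{k-1,\lfloor\log_2\ell\rfloor\}$.* Since $\sigma\ge2m$, we may assume $\Delta_m\subseteq\Sigma$. Put $p={\star}u_m{\star}v_m{\star}$ and
$$Q=\{\star^{|p|+1}\}\cup\{{\star}f_i{\star}\mid1\le i\le m\}\cup\{{\star}c{\star}\mid c\in\Sigma\setminus\Delta_m\}.$$
Then $\sharp Q=1+m+(\sigma-2m)=k$ and $\lambda(p)+1=\lambda(Q)=2^m\le\ell$. If the middle variable of $p$ receives two or more symbols, the resulting string lies in $L(\star^{|p|+1})$. If it receives one symbol, another member of $Q$ matches, by Lemma 5. Hence $L(p)\subseteq L(Q)$.

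  By Lemma 5 and a comparison of lengths, $p$ avoids $Q$. Since $\sigma\ge3$, Theorem 2 applied to single patterns gives $L(p)\not\subseteq L(q)$ for every $q\in Q$. □

## 5. The Size of Characteristic Sets

Proposition 1 shows that many symbols are safe at each step. We use this to replace $S_2(p)$ with a much smaller set.

**Theorem 4:** Let $k,n\ge1$.

(a) Let $p$ have $n$ variables, and put $m=\min\{k,\lfloor\log_2(\lambda(p)+1)\rfloor\}$. If $\sigma>k+m$, then $L(p)$ has a characteristic set $S\subseteq S_1(p)$ within $\mathcal{RPL}^k$ with
$$\sharp S\le\left\lceil\Big(\frac{\sigma}{\sigma-k-m}\Big)^{n}k|p|\ln(\sigma+2)\right\rceil.$$

(b) If $\sigma>k$, there is a pattern $p$ with $n$ variables, no two of them adjacent, and with $\lambda(p)\le4\sigma$, such that every characteristic set $S$ of $L(p)$ within $\mathcal{RPL}^k$ satisfies
$$\sharp S\ge\Big(\frac{\sigma}{\sigma-k}\Big)^{n}.$$

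**Proof.** (a) Put $\rho=((\sigma-k-m)/\sigma)^n$. Suppose that $p$ avoids $Q\in\mathcal{RP}^k$, and replace the variables with safe symbols from left to right. At each step at most $k+m$ symbols are unsafe. Otherwise Proposition 1 would give $m+1\le k$ and $2^{m+1}-1\le\lambda(p)$, contrary to the definition of $m$. So a uniformly random element of $S_1(p)$ lies outside $L(Q)$ with probability at least $\rho$.

Draw $N=\lceil\rho^{-1}k|p|\ln(\sigma+2)\rceil$ such elements independently. At most $(\sigma+2)^{k|p|}$ sets in $\mathcal{RP}^k$ consist of patterns of length at most $|p|$, and
$$(\sigma+2)^{k|p|}(1-\rho)^N<1.$$
Hence some outcome $S$ is contained in $L(Q)$ for no such set $Q$ that $p$ avoids. Longer patterns match no element of $S_1(p)$. So, for every $Q\in\mathcal{RP}^k$, the inclusion $S\subseteq L(Q)$ implies that $p\preceq q$ for some $q\in Q$.

(b) Let $\Sigma=\{1,\dots,\sigma\}$. Define the strings $C=12\cdots\sigma$ and $E=1122\cdots\sigma\sigma$, and regard $E$ as a sequence of $\sigma$ pairs. Put
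$$p=1\,({\star}EE)^{n-1}\,{\star}E\,1.$$
Write $p(y_1,\dots,y_n)$ for the result of substituting $y_j\in\Sigma^+$ for the $j$-th variable.

For $a\in\Sigma$, let $s(a)$ be the string $a\,a\,(a+1)\cdots\sigma$. It is a subsequence of both $CC$ and $aC$. For $\mathbf a=(a_1,\dots,a_n)\in\Sigma^n$, obtain $q_{\mathbf a}$ from $s(a_1)\cdots s(a_n)$ by inserting $\star$ between every two consecutive symbols and at both ends.

*Claim 1.* If some $y_j$ begins with $a_j$, then $p(y_1,\dots,y_n)\in L(q_{\mathbf a})$.

*Proof of Claim 1.* For $i<j$, embed $s(a_i)$ as a subsequence of the two copies of $E$ after $y_i$. Embed $s(a_j)$ in the first symbol of $y_j$ and the next copy of $E$. Embed the other $n-j$ strings in the remaining $2(n-j)$ copies of $E$. Use first members of pairs to the left of $y_j$, and second members to its right. The chosen positions are pairwise non-adjacent and exclude both ends of the string. (*End of Proof of Claim 1*)

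*Claim 2.* If $y_j\in\Sigma\setminus\{a_j\}$ for all $j$, then $p(y_1,\dots,y_n)\notin L(q_{\mathbf a})$.

*Proof of Claim 2.* In a match, the constants of $q_{\mathbf a}$ use neither end of the string and at most one member of each pair. So $s(a_1)\cdots s(a_n)$ would be a subsequence of $y_1CC\cdots y_{n-1}CC\,y_nC$. The leftmost embedding of $s(a_j)$ in $y_jCC$ ends at the last symbol. By induction on $j$, the string $s(a_n)$ would have to be embedded in $y_nC$, which contains $a_n$ only once. (*End of Proof of Claim 2*)

Given $k$-element sets $A_1,\dots,A_n\subseteq\Sigma$, choose $k$ vectors in $\Sigma^n$ whose $j$-th coordinates enumerate $A_j$ for every $j$. Let $Q$ consist of the corresponding patterns $q_{\mathbf a}$. By Claim 2 and $\sigma>k$, we have $L(p)\not\subseteq L(Q)$.

Let $S$ be a characteristic set, and fix one representation $p(y_1,\dots,y_n)$ of each of its elements. Some element lies outside $L(Q)$. By Claim 1, it satisfies $y_j[1]\notin A_j$ for all $j$. If the sets $A_j$ are chosen independently and uniformly, a fixed element has this property with probability $((\sigma-k)/\sigma)^n$. The union bound gives $\sharp S\cdot((\sigma-k)/\sigma)^n\ge1$. □

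For $\sigma=2k-1$ and $\lambda(p)\le2^{o(k)}$, the bases in (a) and (b) both tend to $2$ as $k\to\infty$. Part (b) also shows that, over a fixed alphabet, exponential size is unavoidable even for $k=1$.

## 6. The Complexity of Containment at the Threshold

In the following problem the alphabet and the number of patterns are part of the input.

**Theorem 5:** Fix $\ell\ge1$. Consider the problem of deciding $L(p)\subseteq L(Q)$, given $\Sigma$, $p\in\mathcal{RP}$, and a set $Q$ of $k$ regular patterns with $\lambda(Q)\le\ell$.

(a) On instances with $\sigma\ge\tau(k,\ell)$, it is solvable in polynomial time.

(b) On instances with $\sigma=\tau(k,\ell)-1$, it is coNP-hard.

**Proof.** (a) By Theorem 2, it suffices to test $p\preceq q$ for each $q\in Q$. This is done by placing each segment of $q$ as early as possible.

(b) An instance of 3-Partition consists of positive integers $K,s_1,\dots,s_N$ with $N=3h$, $K/4<s_i<K/2$ and $\sum_is_i=hK$. It asks whether the $s_i$ can be divided into $h$ groups, each of sum $K$. The problem is NP-complete even when the numbers are written in unary [11].

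Let $t_1<\dots<t_n$, where $n=hK$, be the integers $2Kr+t$ with $0\le r<h$ and $1\le t\le K$. They form $h$ clusters of $K$ consecutive points. A coloring of these points with colors $1,\dots,N$ is *good* if any two points of color $i$ are at distance less than $s_i$.

*Claim 1.* A good coloring exists if and only if the partition exists.

*Proof of Claim 1.* In a good coloring, color $i$ is used in at most one cluster and on at most $s_i$ points. Since $\sum_is_i=n$, it is used on exactly $s_i$ points. The clusters therefore define a partition. Conversely, given a partition, cut each cluster into intervals whose sizes form one group. (*End of Proof of Claim 1*)

Put $m=0$ if $\ell=1$, put $m=1$ if $2\le\ell<8$, and put $m=\lfloor\log_2\ell\rfloor$ if $\ell\ge8$. We use the strings of Lemma 5, with $\Delta_0=\emptyset$ and $u_0=v_0=\varepsilon$. Let $\Sigma=\Delta_m\cup\{0,c_1,\dots,c_N\}$, where the added symbols are new. With $G=u_m{\star}v_m$, define
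$$p=0^4\,G\,0^{4(t_2-t_1)}\,G\cdots G\,0^{4(t_n-t_{n-1})}\,G\,0^4.$$
Let $2M$ be the number of zeros in $p$. The set $Q$ consists of

- $q_0=0({\star}0)^M$,
- $q_i={\star}c_i({\star}0)^{2s_i-1}{\star}c_i{\star}$ for $1\le i\le N$,
- ${\star}f_i{\star}$ for $1\le i\le m$, and
- $\star^{|p|+1}$, included only if $m\ge3$.

The construction takes polynomial time, and $\lambda(Q)\le\ell$. If $m\le1$, then $\sigma=k+m$. If $m\ge3$, then $\sigma=k+m-1$ and $m\le k-1$. In every case $\sigma=\tau(k,\ell)-1$.

*Claim 2.* If a good coloring exists, then $L(p)\not\subseteq L(Q)$.

*Proof of Claim 2.* Obtain $W$ from $p$ by substituting $c_i$ for the $j$-th variable, where $i$ is the color of $t_j$. Then $|W|=|p|$, and $W$ contains no $f_i$ by Lemma 5. A run of $2r$ zeros contains at most $r$ pairwise non-adjacent positions. Hence $W\notin L(q_0)$. For the same reason, at most $2(s_i-1)$ pairwise non-adjacent zeros lie between two occurrences of $c_i$. Hence $W\notin L(q_i)$. (*End of Proof of Claim 2*)

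*Claim 3.* If $L(p)\not\subseteq L(Q)$, then a good coloring exists.

*Proof of Claim 3.* Let $W\in L(p)\setminus L(Q)$ arise by substituting $y_1,\dots,y_n$. By *runs* we mean the runs of zeros displayed in $p$.

Suppose that some $y_j$ contains $0$. Select that zero, the odd positions of every run to its left, and the even positions of every run to its right. These are $M+1$ pairwise non-adjacent zeros, and they include both ends of $W$. Then $W\in L(q_0)$, a contradiction.

Suppose that some $y_j$ lies in $\Delta_m^+$, so that $m\ne0$. If $m=1$, then $a_1y_jb_1$ contains $f_1=a_1b_1$. If $m\ge3$, then $|y_j|=1$ because $W\notin L(\star^{|p|+1})$, and $u_my_jv_m$ contains some $f_i$ by Lemma 5. Either way $W\in L(Q)$, a contradiction.

Thus each $y_j$ contains some $c_i$, and we give $t_j$ one such color $i$. Suppose that two points of color $i$ are at distance at least $s_i$. The runs between the corresponding occurrences of $c_i$ contain at least $4s_i$ zeros. Select the even positions of these runs and discard the last selected position. At least $2s_i-1$ zeros remain, adjacent neither to one another nor to the two occurrences of $c_i$. Then $W\in L(q_i)$, a contradiction. So the coloring is good. (*End of Proof of Claim 3*)

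By the three claims, $L(p)\subseteq L(Q)$ holds exactly when the partition does not exist. □

For $\ell=2$ the reduction produces no adjacent variables. Hence, for the non-adjacent regular patterns of [6], containment is decidable in polynomial time when $\sigma\ge k+2$ and is coNP-hard when $\sigma=k+1$.

## 7. Conclusion

We have determined the alphabet size required for compactness for every number $k\ge2$ of patterns and every bound $\ell$ on their constant blocks. Between the known values $k+2$ and $2k-1$, each additional symbol doubles the block length that a counterexample needs. For fixed $\ell$, the same threshold separates polynomial-time containment from coNP-hardness. We have also given nearly matching bounds on the size of characteristic sets.

Two questions remain. Corollary 2 determines $\kappa(p)$ up to an additive logarithmic term, and we do not know whether its exact value can be computed in polynomial time. The sets of Theorem 4(a) are obtained by random sampling, and an explicit construction of comparable size would be of interest.
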